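# Approximate Identification With Arbitrary Interventional Distributions as Inputs: Percolation and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification algorithms for ancestral interventional distributions succeed only if each relevant district of the causal graph fits inside a single study. In a large system one district may contain nearly every variable, and these algorithms then fail however weak the confounding is. In this paper, we show that when confounding has bounded strength, districts can be replaced by the clusters of a percolation process. This gives an approximate identifying formula, with an explicit error bound, for every graph and every set of inputs. For one-sided bounds on confounding and a broad class of inputs, the worst-case ambiguity equals a percolation probability.

We also obtain a sharp threshold. Suppose that each observed variable has at most two hidden parents, each hidden variable has at most $d$ children, and hidden parents change each probability by at most a fraction $\theta$. If $(d-1)\theta^2<1$, experiments recording $O(\log n)$ of the $n$ variables determine every interventional distribution with vanishing error. If $(d-1)\theta^2>1$, two models can agree exactly on all experiments of sublinear size while giving almost disjoint distributions under a joint intervention.

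## 1 Introduction

A causal query asks for the distribution $p(\mathbf Y(\mathbf a))$ that outcomes $\mathbf Y$ would have if treatments $\mathbf A$ were set to $\mathbf a$. Identification theory asks whether the available data determine it. Without hidden variables, the g-formula builds the answer from one factor per variable, and each factor can come from its own small study. With hidden variables, there is one factor per *district*, a maximal set of variables linked by hidden common causes (Tian & Pearl, 2002; Shpitser & Pearl, 2006).

This factorization also governs the combination of experiments. The gID algorithm handles experiments that record every variable (Lee et al., 2019; Kivva et al., 2022). Lee & Shpitser (2020) observed that real studies record only some variables. Their aID algorithm accepts ancestral marginal distributions, and looks for each required district among the intrinsic sets of some input. They also treat more general inputs, as do Lee & Bareinboim (2020) and Tikka et al. (2021). For such inputs even do-calculus is incomplete (Kivva et al., 2026).

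These results say little about whether small studies can be assembled into a description of a large system, since even sparse confounding can create one giant district. Acharya et al. (2018) learn all interventional distributions when districts have bounded size, and show that the number of experiments must in general grow exponentially with that size. A separate literature bounds particular effects by limiting the strength of confounding (Tan, 2006; Zeitler & Silva, 2022; Frauen et al., 2023; Jiang et al., 2023).

In this paper, we determine how much confounding a collection of small studies can tolerate.

- For any graph and any inputs, we give a formula whose error is controlled by the districts of a *random subset* of the variables (Theorem 1). Directed effects may be arbitrarily strong.
- For one-sided bounds, the resulting percolation probability is the exact worst-case ambiguity, on every graph and for a broad class of inputs (Theorem 4).
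- For two-sided bounds and two hidden parents per variable, the necessary study size jumps from logarithmic to linear at $(d-1)\theta^2=1$. The necessary number of experiments jumps from polynomial to exponential at the same point (Theorems 2, 3 and 5).

The condition $(d-1)\theta^2=1$ is the Kesten–Stigum threshold for broadcasting on trees (Kesten & Stigum, 1966; Evans et al., 2000). Comparing noise of strength $\theta$ with percolation at rate $\theta^2$ is the idea behind information percolation (Polyanskiy & Wu, 2020; Abbe & Boix-Adserà, 2020). Those results bound information about hidden variables, given conditionally independent observations. Here observed variables cause one another, and two models that agree on the data may have unrelated hidden variables. We use instead the fact that the second moment of a multilinear polynomial depends only on the first two moments of its independent arguments, as in Mossel et al. (2010).

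Our lower bound combines three known ideas: averaging along paths (Evans et al., 2000; Abbe et al., 2018), revealing a small fraction of hidden labels (Kanade et al., 2016), and parity constraints that small sets cannot detect (Gallager, 1963; Schoenebeck, 2008).

### 1.1 Motivating Example

Consider $m$ plots of land in a row. Plot $i$ has treatment $X_i$ and yield $Y_i$, and adjacent plots share unmeasured soil conditions. The graph has edges $X_i\to Y_i$ and $Y_i\leftrightarrow Y_{i+1}$. A randomized trial is available for every window of $r$ adjacent plots. We want the joint distribution of all yields under a treatment plan for the whole field.

The yields form a single district, so aID fails whenever $r<m$. Now suppose that soil conditions change the probability of any yield by at most a fraction $\theta$ of its average. Our results show that the trials determine the target within $\sqrt m\,\theta^{r+1}$ in total variation. With ten thousand plots and $\theta=1/2$, trials on 13 plots leave an ambiguity below $0.01$.

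Branching can change this conclusion. Suppose that each surgical outcome depends on unmeasured features of a surgeon and of a ward, each involved in at most five operations. If $\theta<1/2$, trials of logarithmic size again suffice. If $\theta>1/2$, there are graphs with these degree bounds on which a trial must include a fixed fraction of all the variables.

Section 2 gives the preliminaries. Section 3 presents the formula and its guarantees, and Section 4 gives the matching lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 Graphs and Causal Models

Let $\mathbf V$ be a set of $n$ observed variables with finite state spaces, and let $\mathbf H$ be a set of hidden variables with arbitrary state spaces. Together they are the vertices of a directed acyclic graph. We take the hidden variables to be independent roots, which loses no interventional distributions (Evans, 2016).

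Write $\operatorname{pa}(V)$ for the observed parents of $V$, and $\operatorname{pa}^s(\mathbf S)=\operatorname{pa}(\mathbf S)\setminus\mathbf S$. A model gives each $V$ a *mechanism* $k_V(v\mid \operatorname{pa}(V),\mathbf H)$, a probability kernel that depends on $\mathbf H$ only through the hidden parents of $V$.

The latent projection $\mathcal G$ has a bidirected edge between any two observed variables that share a hidden parent. A set is *connected* if its own bidirected edges connect it. The maximal connected subsets of $\mathbf S$ are its *districts*, and they form the partition $\mathcal D(\mathbf S)$. Define

$$
q_{\mathbf S}=\mathbb E_{\mathbf H}\prod_{V\in\mathbf S}k_V .
$$

This kernel is the distribution of $\mathbf S$ under an intervention on $\operatorname{pa}^s(\mathbf S)$. We write $q_V$ for $q_{\{V\}}$. For disjoint $\mathbf Y$ and $\mathbf A$, let $\mathbf Y^*$ be the ancestors of $\mathbf Y$, including $\mathbf Y$, after $\mathbf A$ is deleted from $\mathcal G$. Independence of the hidden variables and the g-formula give

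$$
q_{\mathbf S}=\prod_{\mathbf D\in\mathcal D(\mathbf S)}q_{\mathbf D},
\qquad
p(\mathbf Y(\mathbf a))=\sum_{\mathbf Y^*\setminus\mathbf Y}q_{\mathbf Y^*}\Big|_{\mathbf A=\mathbf a}. \tag{1}
$$

The inputs are a set $\mathbb Z$ of distributions $p(\mathbf S_i(\mathbf b_i)\mid\mathbf C_i(\mathbf b_i))$. Such an input *sets* $\mathbf B_i$ and *records* $\mathbf S_i\cup\mathbf C_i$, along with every subset of it. Each value $\mathbf b_i$ is an *arm*. All arms of an input are given unless we say otherwise.

Let $\mathbb S$ be a family of sets $\mathbf S\subseteq\mathbf Y^*$ for which $q_{\mathbf S}|_{\mathbf A=\mathbf a}$ can be computed from $\mathbb Z$. We call these sets *available*. Any sound method may supply $\mathbb S$. For positive ancestral marginal inputs, Lee & Shpitser (2020, Lemma 2) obtain $q_{\mathbf D}$ by fixing whenever $\mathbf D$ is intrinsic in the graph of some input. By (1), we may then include every set whose districts are all of this kind.

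### 2.1 Bounds on Confounding

Fix a *reference kernel* $g_V(v\mid\operatorname{pa}(V))$ for each $V$, either chosen in advance or computed from $\mathbb Z$.

**Definition 1.** Let $0\le\ell_V<1<u_V\le\infty$. A model *obeys the bounds* $(\ell,u)$ if

$$
\ell_V\,g_V\le k_V\le u_V\,g_V
$$

for every $V$ and all values of the arguments. The value $u_V=\infty$ imposes no upper bound. The *rate* of $V$ is

$$
\eta_V=\frac{(1-\ell_V)(u_V-1)}{u_V-1+\ell_V},
$$

with $\eta_V=1-\ell_V$ when $u_V=\infty$.

The choice $(\ell_V,u_V)=(0,\infty)$ assumes nothing and has rate one. The choice $(1/\Lambda,\Lambda)$ is the ratio form of the marginal sensitivity model (Tan, 2006; Bonvini et al., 2022), and has rate $(\Lambda-1)^2/(\Lambda^2-\Lambda+1)$.

Two cases will admit sharp results. Both use the average mechanism $g_V=q_V$.

- A model has **strength** $\theta\in(0,1)$ if $|k_V-q_V|\le\theta q_V$ for all $V$. Here $\eta_V=\theta^2$.
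- A model obeys a **one-sided bound** if $k_V\ge\ell_Vq_V$ for all $V$. Here $\eta_V=1-\ell_V$. Equivalently, with probability $\ell_V$ the variable ignores its hidden parents and is drawn from $q_V$. This is similar in spirit to the model of Bonvini & Kennedy (2022).

**Definition 2.** The *ambiguity* of $p(\mathbf Y(\mathbf a))$ given $\mathbb Z$ is the supremum of the total variation distance between its values in two models that agree on $\mathbb Z$ and obey the bounds with the same reference kernels.

Total variation distance is half the $L^1$ distance. Exact identification means ambiguity zero.

## 3 An Algorithm for Approximate Identification from Interventional Distribution Inputs

### 3.1 pID: Identification with Percolated Districts

For an available set $\mathbf S$, define

$$
\psi_{\mathbf S}=\sum_{\mathbf Y^*\setminus\mathbf Y}\;q_{\mathbf S}\prod_{V\in\mathbf Y^*\setminus\mathbf S}g_V\;\Big|_{\mathbf A=\mathbf a}.
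$$

This is the answer to the query if every variable outside $\mathbf S$ follows its reference kernel. Each $\psi_{\mathbf S}$ is computable, but may be far from the target. We combine them so that their errors cancel.

Declare each $V\in\mathbf Y^*$ *open* independently with probability $\eta_V$, and let $\mathbf O$ be the set of open variables. Given real weights $\alpha_{\mathbf S}$, put

$$
w(\mathbf O)=\sum_{\mathbf S\in\mathbb S}\alpha_{\mathbf S}\,\mathbb 1\{\mathbf O\subseteq\mathbf S\},
\qquad
\widehat p=\sum_{\mathbf S\in\mathbb S}\alpha_{\mathbf S}\Pr(\mathbf O\subseteq\mathbf S)\,\psi_{\mathbf S}. \tag{2}
$$

**Theorem 1.** *For every graph, set of inputs, query and choice of weights, every model that obeys the bounds satisfies*

$$
\big\|p(\mathbf Y(\mathbf a))-\widehat p\big\|_1\le\sqrt{\mathbb E\big[(1-w(\mathbf O))^2\big]} .
$$

*If every $u_V=\infty$, the right side may be replaced by $\mathbb E|1-w(\mathbf O)|$. In each case the right side also bounds the ambiguity.*

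The algorithm pID chooses the weights that minimize this bound and returns the signed measure $\widehat p$. The weights depend only on $\mathbb S$ and the rates. If aID succeeds, then $\mathbf Y^*$ is available. The single weight $\alpha_{\mathbf Y^*}=1$ then returns the aID formula with error zero.

A simple choice of weights gives a graphical bound. Call a set *covered* if all its subsets are available.

**Corollary 1.** *Let $\pi=\Pr(\mathbf O\text{ is not covered})$. The ambiguity is at most $\sqrt\pi$. If every $u_V=\infty$, it is at most $\pi$.*

By (1), we can cover $\mathbf O$ by covering each of its districts. These are the clusters of site percolation on the bidirected graph, and they can be small even when $\mathcal G$ has only one district.

In the row of plots, $\mathbf O$ is covered unless $r+1$ consecutive yields are open. Thus $\pi\le m\theta^{2(r+1)}$, which gives the bound in Section 1.1.

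For $r=m-1\geq 1$ we have $\sqrt\pi=\theta^m$, and this value is attained. Let $H_1,\dots,H_{m-1}$ be fair signs, let $H_0=1$, and let $H_m$ be the constant $+1$ in one model and $-1$ in the other. Let $Y_i$ be a sign with conditional mean $\theta H_{i-1}H_i$. The resulting distributions

$$
2^{-m}\big(1\pm\theta^m y_1\cdots y_m\big) \tag{3}
$$

have the same proper margins and are at total variation distance $\theta^m$.

### 3.2 Identification with Small Experiments

Let $\mathbb Z_r$ contain, for each connected $\mathbf C$ with $|\mathbf C|\le r$, the experiment that sets $\operatorname{pa}^s(\mathbf C)$ and records $\mathbf C$. These inputs are ancestral marginals, and they supply $q_{\mathbf C}$ directly. If in-degrees are bounded, each involves $O(r)$ variables.

Call a hidden variable graph *$d$-crossed* if each observed variable has at most two hidden parents and each hidden variable has at most $d$ children. For an integer $\beta\ge1$, say that a graph has *branching* $\beta$ if it is $(\beta+1)$-crossed, or if each observed variable has at most $\beta+1$ bidirected neighbors. Neither condition restricts the directed edges among observed variables.

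**Theorem 2.** *Consider models of strength $\theta$ on a graph with branching $\beta$, and let $\lambda=\beta\theta^2$.*

1. *If $\lambda<1$, the ambiguity of every query given $\mathbb Z_r$, $r\ge1$, is at most*
$$
\sqrt{en}\,\big(\lambda e^{1-\lambda}\big)^{r/2}.
$$
*In particular, it is at most $\delta$ for some $r=O(\log(n/\delta))$.*
2. *If $\lambda=1$, then for each fixed $\epsilon>0$ the ambiguity given $\mathbb Z_{\lceil\epsilon n\rceil}$ tends to zero as $n\to\infty$, uniformly over graphs and queries.*

Logarithmic size is necessary in the first case. Take $\lfloor n/(r+1)\rfloor$ independent copies of (3) with $m=r+1$ and no treatments. The two models agree on any $r$ variables. The average of the products $y_1\cdots y_m$ over the copies separates them whenever $\theta^{2(r+1)}n/(r+1)\to\infty$.

The formula is also stable under sampling error throughout the range $\lambda<1$. No positivity assumption is needed.

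**Theorem 3.** *Fix $\beta,\theta,\kappa$ with $\beta\theta^2<1$. Consider a model of strength $\theta$ on a known graph with branching $\beta$, in which each observed variable has at most $\kappa$ values and at most $\kappa$ observed parents. For $\delta\in(0,1/2)$, a total of $(n/\delta)^{O(1)}$ samples from $\mathbb Z_r$, with $r=O(\log(n/\delta))$, suffices to estimate all interventional distributions simultaneously within $L^1$ distance $\delta$, with probability at least $1-\delta$.*

Theorem 3 bounds the amount of data. Evaluating (2) directly may take exponential time.

## 4 Completeness

An exact algorithm is complete if its failures reflect the absence of any identifying formula. The corresponding question for pID is whether another method could have a better guarantee. Under a one-sided bound, the answer is no on every graph, for a broad class of inputs.

**Theorem 4.** *Consider a one-sided bound with $0<\ell_V<1$, and a query with $\mathbf Y=\mathbf Y^*$. Suppose that each variable in $\mathbf Y$ is recorded by some input. Then the ambiguity, maximized over finite state spaces, is at least*

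$$
\pi_0=\Pr\big(\text{some district of }\mathbf O\text{ is not recorded by any single input}\big).
$$

*It equals $\pi_0$ if the kernel of every connected subset of $\mathbf Y$ recorded by a single input can be computed from $\mathbb Z$.*

The last condition holds for $\mathbb Z_r$ on every graph. It also holds for all positive ancestral marginal inputs if no directed edge joins two variables of the same district of $\mathcal G$. In that case the required kernels are margins of the district kernels of the inputs.

Theorem 4 uses large state spaces to reveal which variables are open. Under a two-sided bound the open set is only a device in the proof, so it is less clear that the rate $\theta^2$ is right. The next theorem shows that it is, even for binary variables.

**Theorem 5.** *Let $d\ge3$ and $\theta\in(0,1)$ satisfy $(d-1)\theta^2>1$. There is $c>0$ such that the following holds for every even $\kappa$ and all large $n$. There is a $d$-crossed graph whose $n$ observed variables are treatments $\mathbf A$ with $\kappa$ values each and binary outcomes $\mathbf Y$. Each has at most one observed parent. On this graph there are positive models $\mathcal M_0$ and $\mathcal M_{\mathbf a}$ of strength $\theta$, one $\mathcal M_{\mathbf a}$ for each value $\mathbf a$, with these properties.*

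1. *The distributions $p(\mathbf Y(\mathbf a))$ in $\mathcal M_0$ and $\mathcal M_{\mathbf a}$ are at total variation distance $1-O(1/n)$, uniformly in $\mathbf a$.*
2. *$\mathcal M_0$ and $\mathcal M_{\mathbf a}$ agree exactly on every arm of every input, unless that arm both sets more than $cn$ treatments to their values in $\mathbf a$ and records more than $cn$ variables.*
3. *Let $\kappa$ be a sufficiently large constant. Suppose that a procedure chooses arms adaptively and sees their exact distributions. If, in each of these models, it outputs all interventional distributions within total variation distance $1/3$ with probability at least $2/3$, then it needs at least $2^{cn}/3$ arms.*

In particular, the two models agree on the full observational distribution and on every fully recorded experiment on at most $cn$ variables. Theorems 2 and 5 together locate the threshold, including the critical case.

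**Corollary 2.** *Fix $d\ge3$ and $\theta\in(0,1)$, and consider $d$-crossed models of strength $\theta$. The worst-case ambiguity given $\mathbb Z_{\lceil\epsilon n\rceil}$ tends to zero for every $\epsilon>0$ if and only if $(d-1)\theta^2\le1$.*

A $d$-crossed graph has bidirected degree at most $2(d-1)$. So for arbitrary graphs of bidirected degree at most $\Delta\ge4$, the same theorems place the critical value of $\theta^2$ between $1/(\Delta-1)$ and $1/\lfloor\Delta/2\rfloor$.

## 5 Conclusions

We extended the district formula for identification from interventional distributions to queries that are not exactly identified. Under bounded confounding, the inputs need only cover the districts of a random set of variables. The resulting bound is exact for one-sided bounds and the inputs of Theorem 4. For crossed confounding, it gives the exact strength at which small experiments cease to determine large interventions.

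Three questions remain open. The first is whether one can sample from an accurate approximation to the target in polynomial time all the way to the threshold. The second is the exact two-sided threshold when variables have more than two hidden parents. The third is what replaces the threshold when some variables cannot be manipulated, so that small kernels are unavailable.

---

# Appendix

## A Proofs of Soundness

All kernels in an expression for a query are evaluated at $\mathbf A=\mathbf a$. For real $t$, define

$$
k_V^t=g_V+t(k_V-g_V),
\qquad
I_V=\Big[-\frac1{u_V-1},\ \frac1{1-\ell_V}\Big].
$$

The function $k_V^t$ sums to one over the values of $V$. For $t\ge0$ it is at least $(1-t(1-\ell_V))g_V$. For $t<0$ and finite $u_V$ it is at least $(1+t(u_V-1))g_V$. Hence $k_V^t$ is a probability kernel for every $t\in I_V$.

Put $\zeta_V=\mathbb 1\{V\in\mathbf O\}/\eta_V$. These variables are independent and have mean one. The value $1/\eta_V$ usually lies outside $I_V$, so $k_V^{\zeta_V}$ can be negative. The following lemma controls this extrapolation.

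**Lemma 1.** *If $\Phi:\mathbb R^{\mathbf Y^*}\to\mathbb R$ is affine in each coordinate and $|\Phi|\le M$ on $\prod_V I_V$, then $\mathbb E[\Phi(\zeta)^2]\le M^2$.*

*Proof.* Let the $\xi_V$ be independent, with $\xi_V$ supported on the endpoints of $I_V$ and of mean one. Then

$$
\operatorname{Var}\xi_V=\Big(\frac1{1-\ell_V}-1\Big)\Big(1+\frac1{u_V-1}\Big)=\frac{1-\eta_V}{\eta_V}=\operatorname{Var}\zeta_V .
$$

The polynomial $\Phi^2$ has degree at most two in each coordinate. Its expectation under a product law therefore depends only on the means and variances. Thus $\mathbb E[\Phi(\zeta)^2]=\mathbb E[\Phi(\xi)^2]\le M^2$. ∎

**Proof of Theorem 1.** Fix a function $f$ of $\mathbf Y$ with $|f|\le1$, and put

$$
\Phi(t)=\sum_{\mathbf Y^*}f\;\mathbb E_{\mathbf H}\prod_{V\in\mathbf Y^*}k_V^{t_V}.
$$

This function is affine in each coordinate. On $\prod_V I_V$ it is the expectation of $f$ in a causal model, so $|\Phi|\le1$ there. Moreover,

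$$
\Phi(1,\dots,1)=\langle f,p(\mathbf Y(\mathbf a))\rangle,
\qquad
\Phi(\mathbb 1_{\mathbf S})=\langle f,\psi_{\mathbf S}\rangle .
$$

Independence gives $\mathbb E\,\Phi(\zeta)=\Phi(1,\dots,1)$. The event $\mathbf O\subseteq\mathbf S$ sets the coordinates outside $\mathbf S$ to zero and is independent of the other coordinates. Hence

$$
\mathbb E\big[\mathbb 1\{\mathbf O\subseteq\mathbf S\}\Phi(\zeta)\big]=\Pr(\mathbf O\subseteq\mathbf S)\,\Phi(\mathbb 1_{\mathbf S}).
$$

Summing with the weights $\alpha_{\mathbf S}$ yields

$$
\langle f,\widehat p\rangle=\mathbb E[w(\mathbf O)\Phi(\zeta)],
\qquad
\langle f,p(\mathbf Y(\mathbf a))-\widehat p\rangle=\mathbb E[(1-w(\mathbf O))\Phi(\zeta)]. \tag{4}
$$

Apply Cauchy–Schwarz and Lemma 1, and maximize over $f$. This proves the first bound. If every $u_V=\infty$, then $\zeta_V\in I_V$ for all $V$, so $|\Phi(\zeta)|\le1$. This proves the second.

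Two models that share their inputs and reference kernels share $\widehat p$. Their $L^1$ distance is at most twice the bound, so their total variation distance is at most the bound. ∎

**Proof of Corollary 1.** Set

$$
\alpha_{\mathbf S}=\sum_{\mathbf T\supseteq\mathbf S,\ \mathbf T\text{ covered}}(-1)^{|\mathbf T\setminus\mathbf S|}.
$$

This vanishes unless $\mathbf S$ is available. By Möbius inversion, $w(\mathbf O)$ is the indicator that $\mathbf O$ is covered. Apply Theorem 1. ∎

**Proof of Theorem 2.** Call a set *small* if each of its districts has at most $r$ elements. Subsets of small sets are small, and (1) computes their kernels from $\mathbb Z_r$. So we may take $\mathbb S$ to be the small subsets of $\mathbf Y^*$, all of which are covered. The reference kernels $q_V$ also belong to $\mathbb Z_r$.

Explore the district of an open variable by examining its listed neighbors one at a time, and listing the new neighbors of each variable found open. The starting variable lists at most $2\beta$ variables. Each later open variable lists at most $\beta$ new ones. In the crossed case, this holds because the children of one of its hidden parents have already been listed.

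If the district has more than $r$ elements, at least $r$ of the first $(r+1)\beta$ examinations must succeed. Each succeeds independently with probability $\theta^2$. Let $B$ be binomial with parameters $(r+1)\beta$ and $\theta^2$. For $\lambda<1$,

$$
\Pr(B\ge r)\le\lambda^r\,\mathbb E[\lambda^{-B}]\le\lambda^re^{(r+1)(1-\lambda)}\le e\big(\lambda e^{1-\lambda}\big)^r .
$$

A union bound over the starting variable and Corollary 1 prove the first claim.

If $\lambda=1$, then $\beta\ge2$. The exploration is dominated by two Galton–Watson trees with offspring distribution $\operatorname{Bin}(\beta,1/\beta)$. Their total size $T$ is almost surely finite. The expected number of variables in districts larger than $r$ is at most $n\Pr(T>r)$. If $\mathbf O$ is not small, there are more than $r$ such variables. Thus $\pi\le(n/r)\Pr(T>r)$, which tends to zero for $r=\lceil\epsilon n\rceil$. ∎

**Proof of Theorem 3.** Fix $\theta'\in(\theta,1)$ with $\beta\theta'^2<1$, and put $\eta=\theta'^2$. Choose $r=O(\log(n/\delta))$ so that the bound in Theorem 2 for strength $\theta'$ is at most $\delta/3$.

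Bidirected degrees are at most $2\beta$, and a connected set of size $s$ is the vertex set of a walk of length $2(s-1)$. So there are at most $N_r=n(2\beta)^{2r}$ connected sets of size at most $r$. Put

$$
\omega=\frac{\delta}{6n},
\qquad
\varepsilon=\min\Big\{\frac{(\theta'-\theta)\omega}{2\kappa},\ \frac{\delta}{6N_r(2\kappa/\eta)^r}\Big\}.
$$

There are at most $N_r\kappa^{\kappa r}$ arms in $\mathbb Z_r$, each with at most $\kappa^r$ outcomes. These numbers and $1/\varepsilon$ are polynomial in $n/\delta$. By Hoeffding's inequality, polynomially many samples make all empirical frequencies accurate within $\varepsilon/r$, with probability at least $1-\delta$. By (1), we then know $q_{\mathbf S}$ entrywise within $\varepsilon$ whenever $|\mathbf S|\le r$. The rest of the proof is deterministic and applies to every query.

*Reference kernels.* Mix each mechanism with the uniform distribution, giving the latter weight $\omega$. This changes each interventional distribution by at most $2n\omega=\delta/3$ in $L^1$, and preserves strength $\theta$. Each new $q_{\mathbf S}$ is a known convex combination of old kernels of subsets of $\mathbf S$, multiplied by uniform kernels. It is therefore still estimated within $\varepsilon$. From now on, work with the mixed model.

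Let $g_V$ be the resulting estimate of $q_V$. It is a probability kernel with entries at least $\omega/\kappa$, and

$$
|k_V-g_V|\le\theta q_V+\varepsilon\le\theta g_V+2\varepsilon\le\theta'g_V .
$$

Theorem 1 thus applies with rate $\eta$ and with $w$ the indicator of small sets. It gives a $\widehat p$ with error at most $\delta/3$.

*Sampling error.* For connected $\mathbf C$ with $|\mathbf C|\le r$, define

$$
K_{\mathbf C}=\mathbb E_{\mathbf H}\prod_{V\in\mathbf C}k_V^{1/\eta}
=\sum_{\mathbf S\subseteq\mathbf C}\eta^{-|\mathbf S|}(1-1/\eta)^{|\mathbf C\setminus\mathbf S|}\,q_{\mathbf S}\prod_{V\in\mathbf C\setminus\mathbf S}g_V .
$$

By (4) and independence of the hidden variables,

$$
\widehat p=\mathbb E\Big[w(\mathbf O)\sum_{\mathbf Y^*\setminus\mathbf Y}\ \prod_{\mathbf C\in\mathcal D(\mathbf O)}K_{\mathbf C}\prod_{V\in\mathbf Y^*\setminus\mathbf O}g_V\Big].
$$

Our estimator substitutes the estimated kernels into this expression. This replaces $K_{\mathbf C}$ by $K_{\mathbf C}+R_{\mathbf C}$, where $\|R_{\mathbf C}\|_\infty\le\varepsilon(2/\eta)^r$.

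Fix $|f|\le1$ and expand the product. The change in $\langle f,\widehat p\rangle$ is

$$
\sum_{\mathcal F}\mathbb E\big[w(\mathbf O)\,\mathbb 1\{\mathcal F\subseteq\mathcal D(\mathbf O)\}\,\Phi_{\mathcal F}(\zeta)\big].
$$

Here $\mathcal F$ ranges over nonempty families of disjoint connected subsets of $\mathbf Y^*$ of size at most $r$, and

$$
\Phi_{\mathcal F}(t)=\sum_{\mathbf Y^*}f\prod_{\mathbf C\in\mathcal F}R_{\mathbf C}\;\;\mathbb E_{\mathbf H}\prod_{V\in\mathbf Y^*\setminus\bigcup\mathcal F}k_V^{t_V}.
$$

Let $t\in\prod_V I_V$. For each value of the variables in $\bigcup\mathcal F$, the last product is a probability distribution on the remaining variables. Hence $|\Phi_{\mathcal F}(t)|\le x^{|\mathcal F|}$, where $x=\varepsilon(2\kappa/\eta)^r$. Lemma 1 gives $\mathbb E|\Phi_{\mathcal F}(\zeta)|\le x^{|\mathcal F|}$. The total change is therefore at most

$$
(1+x)^{N_r}-1\le e^{\delta/6}-1\le\delta/3 .
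$$

The three errors sum to at most $\delta$. ∎

## B Proofs of Completeness

### B.1 One-sided bounds

**Proof of Theorem 4.** Assume the last hypothesis of the theorem. If every district of $\mathbf O$ is recorded by some input, then so is every district of each subset of $\mathbf O$. By (1), we may regard $\mathbf O$ as covered. Corollary 1 gives the upper bound $\pi_0$.

For the lower bound, let $\mathcal C$ be the family of connected subsets of $\mathbf Y$ that no single input records. Each has at least two elements. Fix an integer $N\ge2$. We construct models indexed by $j\in\{0,1\}$.

For each $\mathbf C\in\mathcal C$, choose a spanning tree of bidirected edges and orient it. Label its edges with fresh independent uniform residues modulo $N$, storing each label in a hidden common parent of the endpoints. For $V\in\mathbf C$, let $z_{V,\mathbf C}$ be the sum of the incoming labels minus the sum of the outgoing labels. In model $j$, add $j$ at one designated vertex of $\mathbf C$. The vector $(z_{V,\mathbf C})_{V\in\mathbf C}$ is then uniform subject to having sum $j$. Each proper subvector is uniform.

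With probability $\eta_V$, let $V$ report the vector $(z_{V,\mathbf C})_{\mathbf C\ni V}$. Otherwise let it report an independent uniform vector. These choices are independent across variables. Variables in no member of $\mathcal C$ are independent fair coins. All mechanisms ignore their observed parents.

Each $q_V$ is uniform, so both models are positive and obey the one-sided bound. No input records a member of $\mathcal C$, so every input is uniform in both models.

Consider the event that the reported $\mathbf C$-coordinates sum to zero for some $\mathbf C\in\mathcal C$. In model 0, it occurs whenever all variables of some $\mathbf C\in\mathcal C$ choose to report their $z$ values. That has probability $\pi_0$. In model 1, given these choices, each sum is either one or uniform. The event therefore has probability at most $|\mathcal C|/N$. Letting $N\to\infty$ proves the bound. ∎

### B.2 Two auxiliary constructions

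Fix $d\ge3$ and $\theta\in(0,1)$ with $(d-1)\theta^2>1$. The *spin model* on an undirected graph has an independent hidden fair sign $\sigma_x$ at each vertex. Each edge $xy$ has an observed sign $E_{xy}=\sigma_x\sigma_y\epsilon_{xy}$, where the $\epsilon_{xy}$ are independent signs of mean $\theta$.

The first lemma shows that a very small fraction of the spins suffices to estimate a fixed fraction of them.

**Lemma 2.** *There are $\nu,\gamma\in(0,1)$, depending only on $d$ and $\theta$, with the following property. For every $\rho\in(0,1)$ there is a finite graph $\Gamma$ of maximum degree $d$ in which at least a fraction $\nu$ of the vertices, called ports, have degree two. Suppose that each spin is revealed independently with probability $\rho$. Then each port $p$ has an estimator $\widehat\sigma_p\in[-1,1]$, computed from the edge variables, the revealed set and its spins, such that $\mathbb E[\sigma_p\widehat\sigma_p]\ge\gamma$.*

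*Proof.* Choose a positive integer $L$ such that $\lambda'=(d-1)\theta^{2+2/L}>1$. Then choose $h$ with $\lambda'^{-h}\le\rho$. Finite $d$-regular graphs of arbitrarily large girth exist (Erdős & Sachs, 1963). Take one, $\Gamma_0$, of girth greater than $2h+2$.

Choose a maximal set of edges at pairwise distance at least $L$ in the line graph of $\Gamma_0$. By maximality, it contains at least a fraction $(2d)^{-L}$ of the edges. Subdivide each chosen edge with a port, obtaining $\Gamma$. The number of vertices of $\Gamma$ is at most twice the number of edges of $\Gamma_0$, so we may take $\nu=(2d)^{-L}/2$.

Let $p$ subdivide $xy$. Consider paths that go from $p$ to $x$ and then take $h$ nonbacktracking steps of $\Gamma_0$, the first of which avoids $xy$. There are $(d-1)^h$ such paths. By the girth condition, they form a tree and have distinct endpoints. For such a path $Q$ with endpoint $z$, put

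$$
Z_Q=\frac{\mathbb 1\{z\text{ is revealed}\}}{\rho}\,\sigma_z\prod_{e\in Q}\frac{E_e}{\theta},
$$

where the product is over edges of $\Gamma$. Let $Z$ be the average of the $Z_Q$. The spins cancel in $\sigma_pZ_Q$, so $\mathbb E[\sigma_pZ]=1$.

If two paths share $b$ edges of $\Gamma$, then $\mathbb E[Z_QZ_{Q'}]=\theta^{-2b}$, with an extra factor $1/\rho$ when $Q=Q'$. If they share exactly $s$ steps of $\Gamma_0$, then $b\le s(1+1/L)+2$. For two independent uniform paths, this happens with probability at most $(d-1)^{-s}$. Consequently,

$$
\mathbb E[Z^2]\le\theta^{-4}\Big(\sum_{s=0}^{h-1}\lambda'^{-s}+\frac{\lambda'^{-h}}{\rho}\Big)\le K,
\qquad
K:=\theta^{-4}\Big(\frac{\lambda'}{\lambda'-1}+1\Big).
$$

The constant $K$ does not depend on $\rho$. Let $\bar Z$ be $Z$ clipped to $[-K,K]$. Since $|Z-\bar Z|\le Z^2/(4K)$, we have $\mathbb E[\sigma_p\bar Z]\ge3/4$. Take $\widehat\sigma_p=\bar Z/K$ and $\gamma=3/(4K)$. ∎

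Next, take three groups of $N$ copies of a graph with $P$ ports. Each group has $m=PN$ ports. A *wiring* assigns to each $j\in\{1,\dots,m\}$ one port from each group, using every port once. We call these indices *checks*. A set of checks is *even* if it uses an even number of ports from every copy.

**Lemma 3.** *There is a wiring in which every nonempty even set has more than $c_0m$ checks, where $c_0=1/(100P^3)$.*

*Proof.* Choose the three assignments independently and uniformly. An even set has even size $s$ and meets at most $s/2$ copies in each group. For a fixed set of size $s\le c_0m$, the latter happens in one group with probability at most

$$
\binom N{s/2}\Big(\frac s{2N}\Big)^s\le\Big(\frac{es}{2N}\Big)^{s/2}.
$$

Since $s/N\le1/(100P^2)$, the expected number of even sets of size $s$ is at most

$$
\Big(\frac{ePN}s\Big)^s\Big(\frac{es}{2N}\Big)^{3s/2}\le\Big(5P\sqrt{s/N}\Big)^s\le2^{-s}.
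$$

The sum over $s=2,4,\dots$ is less than one. ∎

### B.3 Proof of Theorem 5

Take $\nu$ and $\gamma$ from Lemma 2, and set

$$
\mu=\frac{\theta^5}{1+\theta},\qquad \varepsilon=\frac{\mu\gamma^3}2,\qquad \rho=\frac{\nu\varepsilon^2}{12}.
$$

Let $\Gamma$ be the graph given by Lemma 2 for this $\rho$, and let $P$ be its number of ports. Take $3N$ independent spin models on $\Gamma$, wired as in Lemma 3. Write $\sigma_{j1},\sigma_{j2},\sigma_{j3}$ for the port spins assigned to check $j$.

**The models.** For each check $j$, add two hidden variables $(z_j,z_j')$ and $(\tau_j,\tau_j')$, each a pair of independent fair signs. Fix a function $s:\{1,\dots,\kappa\}\to\{\pm1\}$ that takes each value equally often. Add a treatment $X_j$ with mechanism

$$
k_{X_j}(x\mid\tau_j')=\frac{1+\theta s(x)\tau_j'}{\kappa}.
$$

Also add four observed signs with the following conditional means.

| Variable | Conditional mean |
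|---|---|
| $R_{j1}$ | $\theta\,\sigma_{j1}z_j$ |
| $R_{j2}$ | $\theta\,\sigma_{j2}z_j'$ |
| $R_{j3}$ | $\theta\,\sigma_{j3}\tau_j$ |
| $R_{j4}$ | $\theta\,z_jz_j'\tau_j\,\chi_j(X_j,\tau_j')$ |

In $\mathcal M_0$, let $\chi_j=0$. In $\mathcal M_{\mathbf a}$, let

$$
\chi_j(x,\tau')=\mathbb 1\{x=a_j\}\,\frac{\theta-s(x)\tau'}{1+\theta}.
$$

Then $|\chi_j|\le1$, and in $\mathcal M_{\mathbf a}$,

$$
\mathbb E_{\tau'}\big[k_{X_j}(x\mid\tau')\chi_j(x,\tau')\big]=0\ \text{ for every }x,
\qquad
\mathbb E_{\tau'}\big[\chi_j(a_j,\tau')\big]=\frac\theta{1+\theta}. \tag{5}
$$

Let $\mathbf A$ consist of the $X_j$, and let $\mathbf Y$ consist of all other observed variables. Each observed variable has at most two hidden parents and at most one observed parent. Port spins and the added hidden variables have three children, and the other spins have $d$. So the graph is $d$-crossed. Every $q_V$ is uniform, and all the models are positive and have strength $\theta$.

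The number of observed variables is a constant multiple of $m$. For general $n$, take the largest possible $N$ and add independent fair coins to $\mathbf Y$. Choose $c>0$ so that $cn\le c_0m$ for all large $n$. None of these constants depends on $\kappa$.

**Proof of (1).** Intervene with $\mathbf A=\mathbf a$, and put $W_j=R_{j1}R_{j2}R_{j3}R_{j4}$. In $\mathcal M_0$, the $W_j$ are independent fair signs, independent of the edge variables. In $\mathcal M_{\mathbf a}$, they are independent given the spins and edge variables. By (5), their conditional means are $\mu\,\sigma_{j1}\sigma_{j2}\sigma_{j3}$.

We separate the models with a randomized test that sees only $\mathbf Y$. Choose a set $\mathcal R$ by including each vertex of the $3N$ copies independently with probability $\rho$. There are at most $3m/\nu$ vertices, so $\mathbb E|\mathcal R|\le\varepsilon^2m/4$.

For each guess $g\in\{\pm1\}^{\mathcal R}$, run the estimators of Lemma 2 as though $g$ were the revealed spins, and compute

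$$
T(g)=\sum_{j=1}^mW_j\,\widehat\sigma_{j1}\widehat\sigma_{j2}\widehat\sigma_{j3}.
$$

Accept if $|\mathcal R|\le\varepsilon^2m/2$ and $T(g)\ge\varepsilon m$ for some $g$.

In $\mathcal M_0$, condition on $\mathcal R$ and the edge variables. Hoeffding's inequality and a union bound over $g$ show that the test accepts with probability at most

$$
2^{\varepsilon^2m/2}e^{-\varepsilon^2m/2}=e^{-\Omega(m)}.
$$

In $\mathcal M_{\mathbf a}$, let $g$ be the true spins. The three ports of a check lie in independent copies, so each summand of $T(g)$ has mean at least $\mu\gamma^3=2\varepsilon$. The summands lie in $[-1,1]$, and two of them are independent unless their checks share a copy. Hence $\operatorname{Var}T(g)\le3Pm$. Chebyshev's inequality, applied to $T(g)$ and to $|\mathcal R|$, shows that the test accepts with probability $1-O(1/m)$.

The difference between the two acceptance probabilities is a lower bound on total variation distance. This proves (1).

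**Proof of (2).** Fix an arm. Outcomes have no children, so only interventions on treatments affect other variables. Let $X_j$ denote the natural value of treatment $j$, even if it is intervened on. In that case $R_{j4}$ uses the assigned value.

The joint distribution of the natural treatment values and any set of recorded outcomes is determined by the moments

$$
\mathbb E\Big[\mathbb 1\{X_1=x_1,\dots,X_m=x_m\}\prod_{Y\in\mathbf F}Y\Big], \tag{6}
$$

where $\mathbf F$ ranges over subsets of those outcomes. Each moment is an average over the hidden variables of $\prod_jk_{X_j}(x_j\mid\tau'_j)$ times the conditional means of the variables in $\mathbf F$.

If $\mathbf F$ contains no $R_{j4}$, then (6) is the same in both models. Otherwise it is zero in $\mathcal M_0$. Suppose that it is nonzero in $\mathcal M_{\mathbf a}$. This has three consequences.

- Averaging over $z_j$, $z_j'$ and $\tau_j$ shows that $\mathbf F$ contains all or none of $R_{j1},\dots,R_{j4}$, for each $j$. Let $J$ be the nonempty set of checks for which it contains all four.
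- Flipping every spin in one copy of $\Gamma$ preserves the hidden distribution and the conditional means of the edge variables. It changes the sign of the integrand once for each port of that copy used by $J$. So $J$ is even, and $|J|>c_0m$ by Lemma 3.
- For $j\in J$, average over $\tau_j'$. If $X_j$ is not intervened on, the result is zero by (5). If $X_j$ is set to a value other than $a_j$, then $\chi_j=0$. So the arm sets $X_j=a_j$ for every $j\in J$.

The models can therefore differ only on an arm that sets more than $c_0m$ treatments to their values in $\mathbf a$ and records more than $c_0m$ outcomes. A conditional input is a function of the joint distribution of its recorded variables, so this covers all inputs and proves (2).

**Proof of (3).** Take $\kappa\ge2e/c_0$, and draw $\mathbf a$ uniformly. Put $b=\lceil c_0m\rceil$. A fixed arm agrees with $\mathbf a$ on at least $b$ treatments with probability at most

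$$
\binom mb\kappa^{-b}\le\Big(\frac e{c_0\kappa}\Big)^b\le2^{-cn}.
$$

Consider a procedure that uses at most $M$ arms. Run it on $\mathcal M_0$ and $\mathcal M_{\mathbf a}$ with the same random seed. The arms it chooses on $\mathcal M_0$ are independent of $\mathbf a$. By the proof of (2), the two runs coincide with probability at least $1-M2^{-cn}$.

By (1), for large $n$ no output is within $1/3$ of both models. So the success probability on $\mathcal M_0$, plus the average success probability on $\mathcal M_{\mathbf a}$, is at most $1+M2^{-cn}$. Both terms are at least $2/3$, which gives $M\ge2^{cn}/3$. ∎

**Proof of Corollary 2.** If $(d-1)\theta^2\le1$, apply Theorem 2 with $\beta=d-1$. Otherwise take $\epsilon<c$ in Theorem 5. For large $n$, the models $\mathcal M_0$ and $\mathcal M_{\mathbf a}$ agree on $\mathbb Z_{\lceil\epsilon n\rceil}$ by part (2), and the ambiguity tends to one by part (1). ∎
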